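# How Far Can Redundant Constraints Improve the SDP Relaxation of a Nonconvex Quadratic Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP (semidefinite programming) relaxation of a set defined by quadratic inequalities depends on the inequalities chosen to represent it. We ask how much a better representation in the same variables can gain. Consider a generic system of $m$ inequalities in $n$ variables whose solution set is compact and has an interior. We show that, among the objectives with a nonvertex minimizer, finitely many redundant quadratic inequalities close a positive gap only for a null set. If $n\ge 9m$, then either the given relaxation is already the convex hull, or every representation whose relaxation is within $\epsilon$ of the hull has $\Omega(\epsilon^{-(n-9m+3)/4})$ inequalities. This follows from a bound on the volume of the objectives that one inequality can serve, and in that bound the coefficient $1/4$ is optimal. For a cap of a hyperboloid, at least $(512\epsilon)^{-(n-1)/2}$ inequalities are needed. Linear inequalities alone achieve this order in $\epsilon$.

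**Key words.** Semidefinite Program, Nonconvex Quadratic Program, Redundant Constraint, Convex Hull, Lower Bound

## 1 Introduction.

Let $\mathcal S(n)_+$ be the cone of positive semidefinite matrices of order $n$, and $B$ the closed unit ball of $R^n$. For a quadratic function $p(x)=\pi+q^Tx+x^TQx$ and a symmetric matrix $Y$ of order $1+n$, write

$$P=\begin{pmatrix}\pi&q^T/2\\ q/2&Q\end{pmatrix},\qquad Q(p)=Q,\qquad p[Y]=\operatorname{Tr}PY,\qquad \|p\|=\|P\|_F .$$

Fix quadratic functions $f_1,\dots,f_m$. Put $Q_k=Q(f_k)$, $t\cdot f=\sum t_kf_k$ and $t\cdot Q=\sum t_kQ_k$. We study the family of quadratic programs

$$v(c)=\min\{p_c(x):x\in\mathcal F\},\qquad p_c(x)=x^TQ_0x+c^Tx,\tag{1}$$

where

$$\mathcal F=\{x\in R^n: f_k(x)\le0\ (k=1,\dots,m)\}.$$

The symmetric matrix $Q_0$ is fixed, and may be zero or indefinite. The vector $c$ varies. **Throughout, $\mathcal F$ is compact and has nonempty interior.** The SDP relaxation and its projection are

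$$\widehat{\mathcal G}=\{Y\in\mathcal S(1+n)_+: Y_{00}=1,\ f_k[Y]\le0\ \forall k\},\qquad \widehat{\mathcal F}=\{(Y_{10},\dots,Y_{n0}):Y\in\widehat{\mathcal G}\}.$$

Fujie and Kojima [8] proved that the closure of $\widehat{\mathcal F}$ is

$$\widetilde{\mathcal F}=\{x:(t\cdot f)(x)\le0\text{ for all }t\ge0\text{ with }t\cdot Q\succeq0\}.$$

(Their strict feasibility condition holds here; see Lemma 3.1.) They call $x\in\widetilde{\mathcal F}$ a *strictly convex boundary point* if $(t\cdot f)(x)=0$ for some $t\ge0$ with $t\cdot Q\succ0$, and they show that such points lie in $\mathcal F$. They also observe that these objects depend on the *representation* of $\mathcal F$, that is, on the finite system of quadratic inequalities defining it. Their final section changes the representation so as to cut off every infeasible vertex of the linear constraints.

This paper asks how much can be gained in that way. A *cut* is a quadratic function $g$ that is nonnegative on $\mathcal F$. It need not be convex, concave or obtainable by any particular rule. For a finite set $\Gamma$ of cuts, let

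$$\operatorname{gap}_\Gamma(c)=v(c)-\inf\{p_c[Y]:Y\in\widehat{\mathcal G},\ g[Y]\ge0\ (g\in\Gamma)\}\in[0,\infty],$$

and write $\operatorname{gap}=\operatorname{gap}_\emptyset$. For one objective, the cut $p_c-v(c)$ closes the gap. The question is how many objectives a single set $\Gamma$ can serve. We also let $N(\epsilon)$ be the least number of inequalities in a representation of $\mathcal F$ whose relaxation satisfies $\widetilde{\mathcal F}\subseteq\operatorname{co}\mathcal F+\epsilon B$. By Dudley's theorem [6], a convex body has an outer $\epsilon$-approximation by $O(\epsilon^{-(n-1)/2})$ half-spaces. Thus linear cuts already give

$$N(\epsilon)=O(\epsilon^{-(n-1)/2}).\tag{2}$$

Redundant constraints have been used since Shor [12], and they close the gap for several structured problems [1, 2]. With infinitely many valid inequalities, the successive relaxations of Kojima and Tunçel [10] converge to $\operatorname{co}\mathcal F$. Exactness of a given representation is studied in [5, 13]. The lower bounds of [11] allow arbitrary semidefinite lifts, and concern particular combinatorial polytopes.

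The closest result we know is due to Zhang and Wang [14]. On the box in dimension $n\ge4$, they show that any $N$ cuts leave a gap $\Omega(n/(N+1)^2)$ for some normalized submodular objective. Hence $N=\Omega(\epsilon^{-1/2})$. Our argument has the same outline as theirs: a useful cut is almost tight at the minimizer, one cut is almost tight only on a small set, and a union bound finishes the proof. They obtain the middle step from a Remez inequality on a two-dimensional face. Our middle step, Proposition 4.5, holds for every regular system of high rank and gives an exponent proportional to that rank.

Section 2 states the results. Section 3 uses duality to isolate one cut, and Section 4 bounds the set on which that cut is almost tight. Section 5 proves the general theorems, and Section 6 proves the two sharpness results.

## 2 Main Theorem.

For $x\in\mathcal F$, let $J(x)=\{k:f_k(x)=0\}$ and $r(x)=|J(x)|$. Call $x$ *regular* if the gradients $\nabla f_k(x)$, $k\in J(x)$, are linearly independent. A *vertex* is a regular point with $r(x)=n$. When $r(x)\ge1$, put

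$$\rho(x)=\min\{\operatorname{rank}(t\cdot Q):0\ne t\in R^{J(x)}\}.$$

If $\operatorname{gap}(c)>0$, every minimizer of (1) has $r(x)\ge1$. Otherwise $p_c-v(c)$ would be nonnegative on $R^n$, and its matrix would be positive semidefinite.

**Theorem 2.1 (main theorem)** *Let $U\subset R^n$ be a compact set on which $\operatorname{gap}>0$, and let $\kappa>0$. Suppose that for every $c\in U$, every minimizer $x$ of (1) is regular and satisfies*

$$\frac{\rho(x)-8r(x)+2}{4}\ge\kappa .$$

*Then there are $C,\epsilon_0>0$ such that, for every finite set $\Gamma$ of cuts and every $0<\epsilon\le\epsilon_0$,*

$$\operatorname{vol}\{c\in U:\operatorname{gap}_\Gamma(c)\le\epsilon\}\le C\,|\Gamma|\,\epsilon^{\kappa}.$$

**Corollary 2.2** *Suppose that every point of $\mathcal F$ is regular, and that $\operatorname{rank}(t\cdot Q)\ge\rho\ge8m$ for all $0\ne t\in R^m$. Then either $\widetilde{\mathcal F}=\operatorname{co}\mathcal F$, or*

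$$N(\epsilon)=\Omega\big(\epsilon^{-(\rho-8m+2)/4}\big)\qquad(\epsilon\to0).$$

The word "generic" refers to the following condition, in which $P_k$ is the matrix of $f_k$.

**Condition 2.3**

(a) For every index set $J$ and every nonzero $y\in\mathbb C^{1+n}$ with $y^TP_ky=0$ $(k\in J)$, the vectors $P_ky$ $(k\in J)$ are linearly independent.

(b) $\operatorname{rank}(t\cdot Q)\ge n-m+1$ for all $0\ne t\in R^m$. ∎

Both parts hold outside a proper algebraic subset of the data. Part (a) follows from Bertini's theorem. Part (b) is vacuous for $m>n$. For $m\le n$, the symmetric matrices of corank at least $m$ have codimension $m(m+1)/2>m-1$, so a generic projective $(m-1)$-plane misses them.

Part (a) makes every point of $\mathcal F$ regular, because $2P_ky=(-x^T\nabla f_k(x),\nabla f_k(x))$ when $y=(1,x)$ and $f_k(x)=0$. Hence, for a generic system with $n\ge9m$, Corollary 2.2 holds with the exponent $(n-9m+3)/4$.

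For exact relaxation we do not need $n$ to be large. Put $\mathcal F_J=\{x\in\mathcal F:J(x)=J\}$. Under (a), this set is empty or a manifold of dimension $n-|J|$.

**Theorem 2.4** *Suppose that Condition 2.3(a) holds.*

1. *Let $\Gamma$ be a finite set of cuts. The vectors $c$ for which $\operatorname{gap}_\Gamma(c)=0<\operatorname{gap}(c)$ and (1) has a nonvertex minimizer form a null set.*
2. *Let $|J|<n$, and take any other representation of $\mathcal F$. Outside a null subset of $\mathcal F_J$, each of its strictly convex boundary points in $\mathcal F_J$ is one for the given representation.*
3. *If $m<n$ and some representation has $\widetilde{\mathcal F}=\operatorname{co}\mathcal F$, then so does the given one.*

The remaining two theorems concern sharpness.

**Theorem 2.5** *Let $n\ge3$ and $Q_0=0$. Take any system sufficiently close to*

$$f_k=\|x\|^2+4x_1x_2-x_k\quad(k=1,2),\qquad f_3=\|x\|^2-1/25.\tag{3}$$

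*There is a closed ball $U$ on which $\operatorname{gap}>0$ and all minimizers are regular with $r(x)=2$, such that $O(\epsilon^{-(n-2)/4})$ cuts suffice to make $\operatorname{gap}_\Gamma\le\epsilon$ throughout $U$.*

For generic systems near (3) with $n>16$, Theorem 2.1 shows that $\Omega(\epsilon^{-(n-16)/4})$ cuts are necessary. So the coefficient $1/4$ of $\rho(x)$ in Theorem 2.1 cannot be increased.

**Theorem 2.6** *Let $n\ge2$ and $\mathcal H=\{(u,s)\in R^{n-1}\times R:s\ge\sqrt{1+\|u\|^2}\}$. If $\mathcal H\cap\{s\le2\}\subseteq\mathcal F\subseteq\mathcal H$, then*

$$N(\epsilon)\ge(512\epsilon)^{-(n-1)/2}\qquad(0<\epsilon\le1/2).$$

Thus (2) is attained. For example, the two inequalities $1+\|u\|^2-s^2\le0$ and $s(s-2)\le0$ define a convex set for which accuracy $2^{-11}$ requires at least $2^{n-1}$ inequalities.

## 3 Duality.

We discard constraints and cuts that are identically zero.

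**Lemma 3.1** *If $\operatorname{gap}_\Gamma(c)<\infty$, there are $t\ge0$, $\lambda\ge0$ and a quadratic function $\sigma$ with positive semidefinite matrix such that*

$$p_c-v(c)+\operatorname{gap}_\Gamma(c)=\sigma-t\cdot f+\sum_{g\in\Gamma}\lambda_g\,g.\tag{4}$$

*Proof:* Average $(1,x)(1,x)^T$ over a ball contained in $\mathcal F$. The resulting matrix is positive definite and satisfies all the inequalities strictly. By the SDP duality theorem, the dual optimum is attained and equals the primal value. This is (4). ∎

Every term on the right of (4) is nonnegative on $\mathcal F$.

**Lemma 3.2** *Let $U$ be a compact set on which $\operatorname{gap}>0$. There are a finite set $\mathcal Y\subset\widehat{\mathcal G}$ and constants $\beta,\delta,C>0$ with the following property. Suppose that all cuts in $\Gamma$ have norm one, $c\in U$, and $\operatorname{gap}_\Gamma(c)\le\epsilon\le\delta$. Then some $g\in\Gamma$ and $Y\in\mathcal Y$ satisfy*

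$$g[Y]\le-\beta,\qquad g(x)\le C\epsilon\ \text{ for every minimizer }x\text{ of (1)}.$$

*Proof:* The function $v$ is continuous. By compactness, there are a finite set $\mathcal Y\subset\widehat{\mathcal G}$ and $\delta>0$ such that each $c\in U$ has some $Y\in\mathcal Y$ with $p_c[Y]\le v(c)-2\delta$.

By Carathéodory's theorem, we may assume that at most $D=\binom{n+2}{2}$ of the $\lambda_g$ in (4) are nonzero. On $\mathcal F$, each $\lambda_gg$ lies between zero and the left side of (4), which is uniformly bounded. Since $\mathcal F$ has an interior, $\max_{\mathcal F}|\cdot|$ is a norm on quadratic functions. Hence the $\lambda_g$ are bounded independently of $\Gamma$ and $c$.

Evaluating (4) at $Y$ gives $\sum\lambda_gg[Y]\le-\delta$, so $\lambda_gg[Y]\le-\delta/D$ for some $g$. Both factors are bounded, so both are bounded away from zero. Finally, evaluating (4) at a minimizer $x$ gives $\lambda_gg(x)\le\epsilon$. ∎

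## 4 A Single Cut.

For a symmetric matrix $M$, let $|M|=(M^2)^{1/2}$, and let $\|M\|$ be the operator norm. For $\theta>0$, define

$$\nu_\theta(M,b)=\theta^{-1/2}\,\big\|(|M|+\theta I)^{-1/2}b\big\|.$$

This is a norm in $b$. It measures a gradient $b$ against a quadratic part $M$ at accuracy $\theta$.

**Lemma 4.1**

1. *If $\|M-M'\|_F\le L\theta$ and $\|b-b'\|\le L\theta$, then $\nu_\theta(M',b')\le\sqrt{1+L}\,\nu_\theta(M,b)+L$.*
2. *$d^T|M|d\le\theta\,\big(\nu_\theta(M,Md)^2+\|d\|^2\big)$ for every $d$.*

*Proof:* Let $(\mu_i,e_i)$ and $(\mu'_j,e'_j)$ be orthonormal eigensystems of $M$ and $M'$. Then

$$\big\||M|-|M'|\big\|_F^2=\sum_{i,j}(|\mu_i|-|\mu_j'|)^2(e_i^Te_j')^2\le\|M-M'\|_F^2 .$$

Thus $|M|+\theta I\preceq(1+L)(|M'|+\theta I)$. Together with $\nu_\theta(M',b'-b)\le L$, this proves part 1. Part 2 follows from $|\mu|\le\mu^2/(|\mu|+\theta)+\theta$. ∎

The next two lemmas use the Hartman–Stampacchia form [9] of Brouwer's theorem. If $T\subset R^l$ is nonempty, compact and convex, and $\Phi:T\to R^l$ is continuous, then some $t\in T$ satisfies

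$$t^T\Phi(t)=\max_{s\in T}s^T\Phi(t).\tag{5}$$

**Lemma 4.2** *Let $h=(h_0,\dots,h_m)$ be quadratic functions with $\max_jh_j\ge0$ on $R^n$. For every $x$ and $\theta>0$, some convex combination $\phi=\tau\cdot h$ satisfies*

$$\theta\,\nu_\theta\big(Q(\phi),\nabla\phi(x)\big)^2\le4\phi(x).$$

*Proof:* For $\tau$ in the unit simplex, put $\phi=\tau\cdot h$, $b=\nabla\phi(x)$, $A=|Q(\phi)|+\theta I$ and $\xi(\tau)=x-\frac12A^{-1}b$. The map $\xi$ is continuous. Since $Q(\phi)\preceq A$,

$$\phi(\xi(\tau))\le\phi(x)-\tfrac14b^TA^{-1}b .$$

Apply (5) to $\Phi=h\circ\xi$. It gives a $\tau$ for which the left side equals $\max_jh_j(\xi(\tau))\ge0$. ∎

**Lemma 4.3** *Let $h=(h_1,\dots,h_r)$ be quadratic functions with no common zero in $B$, and let $\|h(0)\|\le\theta$. Then some unit vector $t$ satisfies $\nu_\theta\big(Q(t\cdot h),\nabla(t\cdot h)(0)\big)\le2$.*

*Proof:* Denote the left side by $\nu_t$, and suppose that $\nu_t>2$ for all unit vectors $t$. Put

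$$A_t=|Q(t\cdot h)|+\theta I,\qquad u(t)=-\nu_t^{-1}A_t^{-1}\nabla(t\cdot h)(0).$$

Then $u(t)^TA_tu(t)=\theta$. Hence $u(t)\in B$, and

$$t^Th(u(t))\le\theta-\theta\nu_t+\theta<0 .$$

Extend $u$ continuously to the unit ball of $R^r$ by $u(st)=s\,u(t)$ for $0\le s\le1$. By (5), some $t$ in this ball has $t^Th(u(t))=\|h(u(t))\|>0$. Such a $t$ is a unit vector, which is a contradiction. ∎

The following is a quantitative form of the fact that a subspace on which a quadratic form of rank $\rho$ vanishes has codimension at least $\rho/2$.

**Lemma 4.4** *Let $E=-E\subseteq LB$ be a convex body. Let $Q$ be a symmetric matrix with at least $\rho$ singular values that are $\ge1/L$. If $|d^TQd'|\le\eta$ for all $d,d'\in E$, then $\operatorname{vol}E\le C\eta^{\rho/2}$, where $C$ depends only on $n$ and $L$.*

*Proof:* By John's theorem, after a rotation we have $DB\subseteq E\subseteq\sqrt n\,DB$, where $D=\operatorname{diag}(s_1,\dots,s_n)$ and $0<s_i\le L$. Hence $s_is_j|Q_{ij}|\le\eta$.

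The squares of the $\rho\times\rho$ minors of $Q$ sum to the $\rho$th elementary symmetric function of its squared singular values. This is at least $L^{-2\rho}$. So some product $\prod_{l=1}^\rho|Q_{i_lj_l}|$, with distinct rows $i_l$ and distinct columns $j_l$, is bounded below in terms of $n$ and $L$. Therefore

$$(\det D)^2\le L^{2(n-\rho)}\prod_{l}s_{i_l}s_{j_l}=O(\eta^\rho).\qquad∎$$

**Proposition 4.5** *Let $\bar x\in\mathcal F$ be regular, with $J=J(\bar x)$, $r=|J|\ge1$ and $\rho=\rho(\bar x)$. Choose $a\in(0,1]$ so that, throughout $\bar x+3aB$, the gradients $\nabla f_k$ $(k\in J)$ are independent and $f_k<0$ $(k\notin J)$. Fix $Y\in\widehat{\mathcal G}$ and $\beta>0$.*

*There are $C,\epsilon_0>0$ such that, for every cut $g$ with $\|g\|=1$ and $g[Y]\le-\beta$, and every $0<\epsilon\le\epsilon_0$, the set*

$$S=\{x\in\mathcal F\cap(\bar x+aB):g(x)\le\epsilon\}$$

*can be covered by at most $C\eta^{\rho/2-3r+1-n}$ balls of radius $\eta=\sqrt\epsilon$.*

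*Proof:* All constants, including $\epsilon_0$ and those in $O(\cdot)$, depend only on the system, $\bar x$, $a$, $Y$ and $\beta$. We give each $x\in S$ two labels $\tau$ and $t$. We then show that $t\cdot Q$ almost vanishes on differences of points with the same labels.

*Step 1: the label $\tau$.* Since $g$ is a cut, $\max\{g,f_1,\dots,f_m\}\ge0$ on $R^n$. Apply Lemma 4.2 at $x\in S$ with $\theta=\epsilon$. The resulting function $\phi=\tau_0g+\sum\tau_kf_k$ satisfies

$$0\le\tfrac\epsilon4\,\nu_\epsilon\big(Q(\phi),\nabla\phi(x)\big)^2\le\phi(x)\le\epsilon-\sum_k\tau_k|f_k(x)|.$$

In particular, $\tau_k=O(\epsilon)$ for the constraints $k\notin J$. Fix an $\epsilon$-net, with $O(\epsilon^{-r})$ points, of the face of the simplex supported on $\{0\}\cup J$. Replace $\tau$ by a net point at distance $O(\epsilon)$, and redefine $\phi$ accordingly. With $M=Q(\phi)$, Lemma 4.1(1) gives

$$|\phi(x)|=O(\epsilon),\qquad \nu_\epsilon(M,\nabla\phi(x))=O(1).\tag{6}$$

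Since $\|M\|=O(1)$, we also have $\|\nabla\phi(x)\|=O(\eta)$. For the given $g$, both $\phi$ and $M$ depend on $x$ only through its label $\tau$.

*Step 2: a negative eigenvalue.* By independence of the gradients,

$$1-\tau_0=\sum_{k\in J}\tau_k=O\big(\|\nabla\phi(x)-\tau_0\nabla g(x)\|\big)=O(\eta+\tau_0).$$

So $\tau_0$ is bounded away from zero for small $\epsilon$. Since $Y\in\widehat{\mathcal G}$, we have $\phi[Y]\le-\tau_0\beta$. On the other hand, expanding $\phi$ about $x$ gives

$$\phi[Y]=\operatorname{Tr}MW+O(\eta),\qquad W=(-x\ \ I)\,Y\,(-x\ \ I)^T\succeq0,$$

where $\operatorname{Tr}W=O(1)$. Thus $M$ has a unit eigenvector $z$ with eigenvalue at most $-\mu$, for a constant $\mu>0$.

*Step 3: the label $t$.* Put $R=a\eta\,(|M|+\epsilon I)^{-1/2}$. This definition and (6) give

$$\|R\|\le a,\qquad\|R\nabla\phi(x)\|=O(\epsilon),\qquad\|RMR\|\le\epsilon,\qquad\|RMz\|=O(\eta).$$

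For $K\ge1$ and $u\in B$, let $\xi(u)=x+K\eta z+Ru$. Then

$$\begin{aligned}\phi(\xi(u))-\phi(x)&=\nabla\phi(x)^T(K\eta z+Ru)+K^2\epsilon\,z^TMz+2K\eta\,z^TMRu+u^TRMRu\\&\le(-\mu K^2+C_1K)\,\epsilon,\end{aligned}$$

with $C_1$ independent of $K$. Fix $K$ so that the last expression is less than $-\epsilon$. Then take $\epsilon_0$ so small that $K\eta\le a$, which ensures $\xi(u)\in\bar x+3aB$.

The functions $h_k(u)=f_k(\xi(u))-f_k(x)$, $k\in J$, have no common zero in $B$. Indeed, at a common zero we would have $\xi(u)\in\mathcal F$, and hence

$$\phi(\xi(u))-\phi(x)=\tau_0\big(g(\xi(u))-g(x)\big)\ge-\epsilon .$$

Moreover, $\|h(0)\|\le\theta:=C_2\eta$ for a constant $C_2\ge1$. Lemma 4.3 yields a unit vector $t\in R^J$ with

$$\nu_\theta\big(R(t\cdot Q)R,\ R\nabla(t\cdot f)(x+K\eta z)\big)\le2 .$$

Fix an $\eta$-net of the unit sphere of $R^J$ with $O(\eta^{1-r})$ points. Replace $t$ by a nearest net point, and replace $x+K\eta z$ by $x$. Both arguments of $\nu_\theta$ change by $O(\theta)$. By Lemma 4.1(1),

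$$\nu_\theta\big(H,\ R\nabla(t\cdot f)(x)\big)=O(1),\qquad H=R(t\cdot Q)R.\tag{7}$$

*Step 4: points with equal labels.* Let $S'\neq\emptyset$ be the set of points of $S$ with given labels $\tau,t$. The matrices $M,R,H$ are the same for all these points. For $x,x'\in S'$, write $d=x-x'=Ru$.

We have $2Md=\nabla\phi(x)-\nabla\phi(x')$. So (6) and Lemma 4.1(2) give $d^T|M|d=O(\epsilon)$, and therefore

$$\|u\|^2=\frac{d^T(|M|+\epsilon I)d}{a^2\epsilon}=O(1).$$

Next, $2Hu=R\nabla(t\cdot f)(x)-R\nabla(t\cdot f)(x')$. So (7) and Lemma 4.1(2) give $u^T|H|u=O(\eta)$. For any two such differences $d=Ru$ and $d'=Ru'$, it follows that

$$|d^T(t\cdot Q)d'|=|u^THu'|\le(u^T|H|u)^{1/2}(u'^T|H|u')^{1/2}=O(\eta).$$

By bilinearity and boundedness, the estimate $|d^T(t\cdot Q)d'|=O(\eta)$ extends to all $d,d'$ in $E=\operatorname{co}(S'-S')+\eta B$. The $\rho$th largest singular value of $t\cdot Q$ is bounded away from zero on the unit sphere of $R^J$. Lemma 4.4 therefore gives $\operatorname{vol}E=O(\eta^{\rho/2})$. (For $\rho=0$ this is immediate.)

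Take a maximal $\eta$-separated subset of $S'$. The open balls of radius $\eta/2$ about its points are disjoint and lie in a translate of $E$. Hence $O(\eta^{\rho/2-n})$ balls of radius $\eta$ cover $S'$. There are $O(\epsilon^{-r}\eta^{1-r})=O(\eta^{1-3r})$ pairs of labels, and the result follows. ∎

## 5 Proofs of the General Theorems.

*Proof of Theorem 2.1:* Scale the cuts to have norm one. The set of all minimizers for all $c\in U$ is compact. Cover it by finitely many balls $\bar x+aB$ as in Proposition 4.5, with centers in that set.

Let $c\in U$ satisfy $\operatorname{gap}_\Gamma(c)\le\epsilon$, and let $x$ be a minimizer. By Lemma 3.2, $x$ lies in one of $O(|\Gamma|)$ sets $S$ of the kind treated in Proposition 4.5, with $\epsilon$ replaced by $C\epsilon$. These sets are indexed by a ball, a matrix in $\mathcal Y$ and a cut in $\Gamma$. Let $J,r,\rho$ be the data of the center of that ball. The Karush–Kuhn–Tucker conditions give

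$$c=-2Q_0x-\sum_{k\in J}s_k\nabla f_k(x).\tag{8}$$

Here $\|s\|=O(1)$, because the gradients are uniformly independent on the ball.

For one set $S$, the possible pairs $(x,s)$ are covered by $O(\eta^{\rho/2-3r+1-n}\cdot\eta^{-r})$ sets of diameter $O(\eta)$, where $\eta=\sqrt\epsilon$. The right side of (8) is Lipschitz on bounded sets. So the corresponding vectors $c$ lie in a set of volume

$$O(\eta^{\rho/2-4r+1})=O(\epsilon^{(\rho-8r+2)/4})=O(\epsilon^\kappa).$$

Summing over the sets $S$ proves the theorem. ∎

*Proof of Corollary 2.2:* Take $Q_0=0$, and suppose that $\widetilde{\mathcal F}\ne\operatorname{co}\mathcal F$. Since $\operatorname{co}\mathcal F$ is compact and $\widetilde{\mathcal F}$ is the closure of $\widehat{\mathcal F}$, some point of $\widehat{\mathcal F}$ can be strictly separated from $\operatorname{co}\mathcal F$. Hence $\operatorname{gap}>0$ on a closed ball $U\subset B$ of positive radius.

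The inequalities of any representation with error at most $\epsilon$ form a set $\Gamma$ of cuts with $\operatorname{gap}_\Gamma\le\epsilon$ on $U$. Theorem 2.1 gives $\operatorname{vol}U\le C|\Gamma|\epsilon^{(\rho-8m+2)/4}$. ∎

*Proof of Theorem 2.4:* Call a cut *trivial* if it equals $-t\cdot f$ for some $t\ge0$. We claim that a cut $g$ is trivial if it vanishes on a subset of positive measure of some $\mathcal F_J$ with $|J|<n$.

For $J=\emptyset$ we get $g=0$. Otherwise, by Condition 2.3(a), the forms $y^TP_ky$ $(k\in J)$ define a smooth complex projective complete intersection $V$ of positive dimension. Such forms generate a prime ideal [7, Theorem 18.15].

By analyticity, $g$ vanishes on an open subset of $\mathcal F_J$. A chart of that subset given by the implicit function theorem extends to a holomorphic chart of $V$. So the homogenization of $g$ vanishes on an open subset of $V$, and hence on all of $V$. It therefore lies in the ideal. Comparing degrees and taking real parts, we get $g=-t\cdot f$ with $t\in R^J$. For each $k\in J$, regularity provides a point of $\mathcal F$ at which $f_k<0$ and the other $f_j$, $j\in J$, vanish. Thus $t_k\ge0$, which proves the claim.

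Given $\Gamma$ and $|J|<n$, let $Z_J$ be the set of points of $\mathcal F_J$ at which some nontrivial $g\in\Gamma$ vanishes. By the claim, $Z_J$ is null in $\mathcal F_J$.

(1) The right side of (8) is a smooth map on the $n$-dimensional manifold $\mathcal F_J\times R^J$. So the image of $Z_J\times R^J$ is null in $R^n$. Let $c$ lie outside these finitely many images, have a nonvertex minimizer $x$, and satisfy $\operatorname{gap}_\Gamma(c)=0$. Then $x\notin Z_{J(x)}$. Evaluating (4) at $x$ shows that every $g$ with $\lambda_g>0$ vanishes at $x$, and is therefore trivial. Now (4) certifies that $\operatorname{gap}(c)=0$.

(2) Write the other representation as $g\ge0$ $(g\in\Gamma)$. At a strictly convex boundary point $x\in\mathcal F_J\setminus Z_J$ of it, some strictly convex function $-\sum\lambda_gg$ with $\lambda\ge0$ vanishes. Again, every $g$ with $\lambda_g>0$ is trivial. So this function equals $t\cdot f$ for some $t\ge0$.

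(3) Take $Q_0=0$. There are no vertices, so part 1 shows that $\operatorname{gap}=0$ almost everywhere. If $\widetilde{\mathcal F}\ne\operatorname{co}\mathcal F$, the gap would be positive on a ball, as in the proof of Corollary 2.2. ∎

## 6 Sharpness.

The cuts in the first proof are products of supporting linear inequalities. Related products were used by Burer and Anstreicher [4] for two ellipsoids.

*Proof of Theorem 2.5:* For $k=1,2$, put $\ell_{k,w}(x)=-\nabla f_k(w)^T(x-w)$. Below, $t=(t_1,t_2)$ weights the first two constraints. For the system (3), with $w=0$ and $t=(\frac12,\frac12)$, we have $\ell_{k,w}=x_k$, and

(i) $Q_k+4\nabla f_k(w)\nabla f_k(w)^T\succ0$, and $|\ell_{k,w}|<1/4$ on $\{f_3\le0\}$;

(ii) $Q(t\cdot f-4\ell_{1,w}\ell_{2,w})\succ\frac12I$, while $t\cdot Q$ has a negative eigenvalue.

These properties persist under small changes of the system, $w$ and $t$. For a nearby system, $V=\{f_1=f_2=0\}$ contains an $(n-2)$-dimensional manifold of regular points near $0$, on which $f_3<0$. We work in a small compact piece of this manifold, and with $t$ near $(\frac12,\frac12)$.

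For $w\in V$ and $x\in\mathcal F$, property (i) gives $0\ge f_k(x)\ge-\ell_{k,w}(x)-4\ell_{k,w}(x)^2$. Since $|\ell_{k,w}(x)|<1/4$, this forces $\ell_{k,w}(x)\ge0$. So $g_w=\ell_{1,w}\ell_{2,w}$ is a cut.

By (ii), $t\cdot Q$ is positive definite on the tangent space of $V$ at $w$. It follows that the map $(w,t)\mapsto c=-\nabla(t\cdot f)(w)$ from $V\times R^2$ to $R^n$ has injective derivative. Its image therefore contains a closed ball $U$. For $c\in U$, a corresponding pair $(w,t)$, and $w'\in V$, put

$$L_{w'}=p_c+t\cdot f-4g_{w'} .$$

These functions are uniformly strongly convex, and $L_{w'}\le p_c$ on $\mathcal F$. Since $\nabla L_w(w)=0$ and $L_w(w)=p_c(w)$, the point $w$ is the unique minimizer of (1).

If $\operatorname{gap}(c)=0$, then (4) reads $p_c-v(c)=\sigma-t'\cdot f$. Taking values and gradients at $w$ gives $t'=(t_1,t_2,0)$. Then $t\cdot Q=Q(\sigma)\succeq0$, contrary to (ii). Thus $\operatorname{gap}>0$ on $U$.

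Let $\Gamma$ consist of the cuts $g_{w'}$ for $w'$ in an $h$-net of our piece of $V$, so that $|\Gamma|=O(h^{2-n})$. If $\|w-w'\|\le h$, then

$$\ell_{k,w'}(w)=(w-w')^TQ_k(w-w')=O(h^2).$$

Hence $L_{w'}(w)=v(c)+O(h^4)$ and $\nabla L_{w'}(w)=O(h^2)$. By strong convexity, $L_{w'}\ge v(c)-Ch^4$ on $R^n$. Every $Y\in\widehat{\mathcal G}$ with $g_{w'}[Y]\ge0$ therefore satisfies

$$p_c[Y]\ge L_{w'}[Y]\ge v(c)-Ch^4 .$$

Take $h=(\epsilon/C)^{1/4}$. ∎

*Proof of Theorem 2.6:* Parametrize the boundary of $\mathcal H$ by

$$X(z)=\frac{(2z,\ 1+\|z\|^2)}{1-\|z\|^2}\qquad(z\in R^{n-1},\ \|z\|<1).$$

Then $X(z)\in\mathcal F$ for $\|z\|\le1/2$. Let $x^*=(0,-1)$. For $\|w\|\le1/4$, define

$$\ell_w(u,s)=\tfrac12(1+\|w\|^2)s-w^Tu-\tfrac12(1-\|w\|^2).$$

Direct calculation gives

$$\ell_w(X(z))=\frac{\|z-w\|^2}{1-\|z\|^2},\qquad \ell_w(x^*)=-1,\qquad\|\nabla\ell_w\|\le1 .$$

Since $\ell_w$ increases with $s$, it is nonnegative on $\mathcal H$.

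Let $g\ge0$ $(g\in\Gamma)$ be a representation with error at most $\epsilon$. Then $\ell_w+\epsilon\ge0$ on its relaxation. Lemma 3.1, applied to this representation, gives $\ell_w+\epsilon=\sigma+\sum\lambda_gg$. Let $\Gamma^-$ consist of those $g$ with $g(x^*)<0$, scaled so that $g(x^*)=-1$. Evaluation at $x^*$ gives $\sum_{\Gamma^-}\lambda_g\ge1/2$. Evaluation at $X(w)$ then shows that $g(X(w))\le2\epsilon$ for some $g\in\Gamma^-$. Thus the sets

$$W_g=\{w:\|w\|\le1/4,\ g(X(w))\le2\epsilon\}\qquad(g\in\Gamma^-)$$

cover the ball of radius $1/4$.

Take two points $w_0\pm he$ of $W_g$, with $\|e\|=1$ and $h>0$. Put

$$\psi(\zeta)=(1-\|z\|^2)^2\,g(X(z)),\qquad z=w_0+\zeta e .$$

This is a quartic polynomial with leading coefficient $g(x^*)=-1$. It satisfies $\psi(\pm h)\le2\epsilon$, and it is nonnegative for $|\zeta|\le b:=h+1/4$. Write its even part as $\chi(\zeta^2)$. The function $\chi(y)-y(b^2-y)$ is affine, and it is nonnegative at $y=0$ and $y=b^2$. Therefore

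$$2\epsilon\ge\chi(h^2)\ge h^2(b^2-h^2)\ge h^2/16 .$$

So $W_g$ has diameter at most $2\sqrt{32\epsilon}$. By the isodiametric inequality, its volume is at most that of a ball of radius $\sqrt{32\epsilon}$. Comparing volumes gives $|\Gamma|\ge(4\sqrt{32\epsilon})^{-(n-1)}=(512\epsilon)^{-(n-1)/2}$. ∎

## 7 Concluding Discussion.

The reformulation in [8] acts on linear constraints and on vertices. Both are true exceptions to the results above.

An active linear constraint makes $\rho(x)=0$. For example, let $\mathcal F$ be given by $0\le x_1\le1$ and $x_2^2+\dots+x_n^2\le1$, and let $p_c=-x_1^2+c^Tx$. Every point is regular and the gap is infinite. Yet the single cut $x_1(1-x_1)$, which is of the kind used in [8], closes the gap for every $c$. So the rank hypothesis cannot be dropped. Similarly, if an open set of linear objectives shares a minimizing vertex, then $n$ linear cuts close the gap on an open subset of it.

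Our lower bounds concern scalar quadratic inequalities in the original variables, chosen independently of $c$. They do not apply to auxiliary variables or to additional conic constraints. The cap in Theorem 2.6 is a section of a second-order cone, and so has small polyhedral approximations in a higher-dimensional space [3]. Except in Theorem 2.6, our constants depend on the system.

For a generic system with $n\ge9m$ and an inexact relaxation, the growth exponent of $N(\epsilon)$ lies between $(n-9m+3)/4$ and $(n-1)/2$. Theorem 2.5 shows that the coefficient $1/4$ is optimal when the cuts must serve a ball of objectives. We have not determined whether it remains optimal when they must serve all linear objectives at once.
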